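# Learning-Based Support Estimation with a Product of Linear Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the support size $S$ of a distribution whose nonzero masses are at least $1/n$, given samples and a predictor that approximates each sampled mass within a constant factor. Eden, Indyk, Narayanan, Rubinfeld, Silwal and Wagner (ICLR 2021) used Chebyshev polynomials to show that
$$O\left(\log(1/\varepsilon)\cdot n^{1-\Theta(1/\log(1/\varepsilon))}\right)$$
samples suffice for additive error $\varepsilon\sqrt{nS}$. We prove this bound in a few lines. The sample is split into independent batches, and each element's error is made a product of linear factors, one per batch. The analysis then reduces to the mean and variance of a single Poisson variable. We also give a short, separate proof of the same guarantee for the original Chebyshev estimator. Both proofs dispense with the assumption $\varepsilon>n^{-1/2}$.

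## 1 Introduction

How many different elements does a population contain, if only a random sample of it can be seen? The question goes back to the species-counting work of Fisher et al. (1943) and Good (1953). In its modern form, every nonzero probability is at least $1/n$, and the support size is wanted within $\pm\varepsilon n$. For small constant $\varepsilon$, this takes $\Theta(n/\log n)$ samples (Valiant & Valiant, 2011; Wu & Yang, 2019).

Eden et al. (2021) showed that rough predictions save a polynomial factor. Suppose that a sampled element $i$ of mass $p_i$ comes with a value $\Pi(i)$ satisfying $\Pi(i)\le p_i\le b\,\Pi(i)$, for a constant $b>1$. Their main result (Theorem 1 there) says that for $\varepsilon>n^{-1/2}$ and a suitable $L=O(\log(1/\varepsilon))$, their estimator has error at most $\varepsilon\sqrt{nS}$ with probability $9/10$, given $\mathrm{Poisson}(L\,n^{1-1/L})$ samples.

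**Our results.** We obtain this guarantee from the estimator
$$\tilde S=\sum_{i\text{ observed}}\left(1-\prod_{t=1}^{L}\Big(1-\frac{N_{i,t}}{2bm\,\Pi(i)}\Big)\right),$$
where $N_{i,t}$ counts element $i$ in the $t$-th of $L$ independent batches of expected size $m=n^{1-1/L}$ (Theorem 1).

In the earlier proofs, most of the work goes into the variance of a degree-$L$ estimator written as a sum of terms. Here each element's error is a product of independent factors, so its second moment is the $L$-th power of that of one factor. The proof needs no approximation theory, coefficient bounds or combinatorial identities. It does not bucket the predictions or separate heavy elements from light ones. It also explains the exponent: each batch multiplies the second moment by at most $n^{1/L}$, and we can afford a total factor of about $n$.

The theorem of Eden et al. names a particular algorithm, so we prove it for that algorithm as well (Theorem 2). This second proof is not needed for the sample complexity bound. Their lower bound is a separate result, which we do not revisit.

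### 1.1 Related work

**Estimating support size.** With exact probabilities, $O(1/\varepsilon^2)$ samples suffice (Canonne & Rubinfeld, 2014). For constant-factor predictions, Eden et al. (2021) apply the Chebyshev method of Wu & Yang (2019) inside geometric buckets; Ferreira Pinto Jr. & Harms (2025) give an exposition of that method. The variance analysis of Eden et al. bounds the polynomial's coefficients through the Markov brothers' inequality. It then absorbs the resulting factor $e^{O(L)}$ by enlarging the sample by a constant factor.

**Bias reduction.** The closest later work we know is by Eden, Houen, Narayanan, Rosenbaum & Tětek (2023), who estimate general sums from inaccurate sampling probabilities. They already use a power $(1-x)^L$ in place of a Chebyshev polynomial, and our bias has the same form as theirs. Their estimator is an alternating sum of collision counts of orders $1,\dots,L$, and can be viewed as a symmetrized version of ours. Its variance is bounded through a combinatorial identity and an orthogonal expansion over subsets of the sample (Lemmas 12 and 13 of the arXiv version). Keeping the batches separate removes the need for both.

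**Products of independent estimates.** Estimating $(1-w\,\mathbb EX)^L$ by $\prod_t(1-wX_t)$, with independent copies $X_t$, is an established Monte Carlo device. Blanchet, Chen & Glynn (2015) and Moka, Kroese & Juneja (2019) use it, together with the factorization of its second moment, to estimate $1/\mathbb EX$. Our contribution is to apply it to all elements at once, with $w$ supplied by the predictor, and to observe that this alone proves the support estimation bound.

## 2 Learning-Based Algorithm

### 2.1 Preliminaries

**Problem setting and notation.** The unknown distribution on $[n]$ has masses $p_i$, support $\mathcal S$ and support size $S=|\mathcal S|\le n$. The predictor $\Pi$ is a fixed function that may be evaluated on sampled elements. For a known $b>1$, we assume
$$p_i\ge 1/n\quad\text{and}\quad \Pi(i)\le p_i\le b\,\Pi(i)\qquad\text{for all } i\in\mathcal S. \tag{1}$$
Logarithms are natural. We use standard Poissonization: in a sample of size $\mathrm{Poisson}(m)$, the element counts are independent, and the count of $i$ is $\mathrm{Poisson}(mp_i)$.

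**The Eden et al. (2021) estimator.** This paragraph is used only for Theorem 2. Let $Q_L$ be the Chebyshev polynomial defined by $Q_L(\cos\theta)=\cos L\theta$, and put
$$P_L(x)=\sum_{k=0}^L a_kx^k=-\,Q_L\Big(\frac{2x-b^2-1}{b^2-1}\Big)\Big/\,Q_L\Big(-\frac{b^2+1}{b^2-1}\Big).$$
Thus $a_0=-1$, and we set $a_k=0$ for $k>L$. Draw $\mathrm{Poisson}(N)$ samples, and let $N_i$ be the count of $i$. Let $q_i$ be the largest of $1/n,\,b/n,\,b^2/n,\dots$ that is at most $\max(\Pi(i),1/n)$. The estimate is
$$\tilde S_{\rm Ch}=\sum_{i\text{ observed}}(1-Y_i),\qquad
Y_i=\begin{cases}-a_{N_i}\,N_i!\,/\,(Nq_i)^{N_i}&\text{if } Nq_i\le\tfrac12\log n,\\[2pt] \mathbf 1[N_i=0]&\text{otherwise.}\end{cases} \tag{2}$$
This is their Algorithm 1 with its conventions made explicit. The buckets are half-open, predictions below $1/n$ go into the first bucket, and $N$ is the mean sample size, as in their proof.

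### 2.2 Our Algorithm

> **Algorithm 1: Product estimator**
>
> **Input:** $n$, $b$, number of batches $L$, predictor $\Pi$.
>
> 1. Set $m=n^{1-1/L}$, and draw $L$ independent batches of $\mathrm{Poisson}(m)$ samples each.
> 2. Let $N_{i,t}$ be the count of element $i$ in batch $t$.
> 3. For each observed $i$, compute $Y_i=\prod_{t=1}^L Z_{i,t}$, where $Z_{i,t}=1-\dfrac{N_{i,t}}{2bm\,\Pi(i)}$.
> 4. **Return** $\tilde S=\sum_{i\text{ observed}}(1-Y_i)$.

Factors with $N_{i,t}=0$ equal $1$ and can be skipped. The algorithm therefore needs only a constant number of dictionary, arithmetic and predictor operations per sample.

**Theorem 1.** *Assume (1). Let $0<\varepsilon<1$, and let $L\ge 2b\log(20/\varepsilon^2)$ be an integer. Then Algorithm 1 draws $\mathrm{Poisson}(L\,n^{1-1/L})$ samples in total, and*
$$\Pr\big[\,|\tilde S-S|\le\varepsilon\sqrt{nS}\,\big]\ge 9/10.$$

For fixed $b$ and $\varepsilon\le 1/2$, the least admissible $L$ is $\Theta(\log(1/\varepsilon))$, which gives the sample bound in the abstract. The error is in particular at most $\varepsilon n$.

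The original estimator obeys the same guarantee, with no extra constant in the sample size.

**Theorem 2.** *Assume (1). Let $0<\varepsilon<1$, let $L\ge(b+27)\log(60/\varepsilon^2)$ be an integer, and let $N=L\,n^{1-1/L}$. Then the estimator (2) satisfies*
$$\Pr\big[\,|\tilde S_{\rm Ch}-S|\le\varepsilon\sqrt{nS}\,\big]\ge 9/10.$$

The constants in $L$ are not optimized. Appendix A contains both proofs in full.

## A Omitted Proofs

Throughout, $\delta=\varepsilon^2/20$.

### A.1 Analysis of the Product Estimator

**Proof of Theorem 1.** Define $Y_i$ by the formula in step 3 for every $i\in\mathcal S$. These variables are independent, and $Y_i=1$ when $i$ is unobserved. Hence $S-\tilde S=\sum_{i\in\mathcal S}Y_i$.

Fix $i\in\mathcal S$ and let $x=p_i/(2b\,\Pi(i))$, so that $\frac1{2b}\le x\le\frac12$. The count $N_{i,t}$ has mean and variance $mp_i\ge n^{-1/L}$. So $Z_{i,t}=1-xN_{i,t}/(mp_i)$ has mean $1-x$, and since $x\le 1-x$,
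$$\mathbb E Z_{i,t}^2=(1-x)^2+\frac{x^2}{mp_i}\le n^{1/L}\big((1-x)^2+x(1-x)\big)=n^{1/L}(1-x).$$
Multiply over the $L$ independent batches. As $(1-x)^L\le e^{-L/(2b)}\le\delta$, we get
$$|\mathbb EY_i|\le\delta\qquad\text{and}\qquad \mathbb EY_i^2\le\delta n. \tag{3}$$
Therefore
$$\mathbb E(S-\tilde S)^2=\sum_{i\in\mathcal S}\mathbb EY_i^2+\sum_{\substack{i,j\in\mathcal S\\ i\ne j}}\mathbb EY_i\,\mathbb EY_j\le\delta nS+\delta^2S^2\le\frac{\varepsilon^2nS}{10}, \tag{4}$$
and Markov's inequality completes the proof. ∎

**Remark.** The sample size can be made deterministic. Give each batch exactly $m=\lceil n^{1-1/L}\rceil$ samples, and use this $m$ in step 3. The counts are now binomial, with mean $mp_i$ and variance at most $mp_i$, so (3) still holds. Write $x_i$ for the value of $x$ at $i$. For $i\neq j$ we have $\mathrm{Cov}(N_{i,t},N_{j,t})=-mp_ip_j$, and so
$$\mathbb E[Z_{i,t}Z_{j,t}]=(1-x_i)(1-x_j)-x_ix_j/m\in\big[0,(1-x_i)(1-x_j)\big].$$
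Thus $\mathbb E[Y_iY_j]\le\delta^2$, and the bound in (4) is unchanged.

### A.2 Analysis of the Chebyshev Estimator

We again work with linear factors. The $L$ roots of $Q_L$ lie in $[-1,1]$ and are symmetric about $0$. Hence
$$P_L(x)=-\prod_{t=1}^L\Big(1-\frac{x}{r_t}\Big),\qquad r_t\ge1,\qquad r_t+r_{L+1-t}=1+b^2. \tag{5}$$
Also, $|Q_L|\le1$ on $[-1,1]$, and $Q_L\big(\frac{z+1/z}{2}\big)=\frac{z^L+z^{-L}}2$. Taking $z=-\frac{b+1}{b-1}$ gives the usual bound
$$|P_L(x)|\le2\Big(\frac{b-1}{b+1}\Big)^L\le 2e^{-2L/b}\le\delta\qquad\text{for }1\le x\le b^2. \tag{6}$$

Finally, let $u_L=2^LL!/L^L$. We have $u_2=2$, and $u_{L+1}/u_L=2(1+1/L)^{-L}\le 8/9$ for $L\ge2$. So $u_L\le3e^{-L/9}\le\delta^3$ for $L$ as in Theorem 2.

**Proof of Theorem 2.** Define $Y_i$ by (2) for every $i\in\mathcal S$. As before, these variables are independent and equal $1$ on unobserved elements. By the computation (4), it suffices to prove (3).

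Fix $i\in\mathcal S$, and put $x=p_i/q_i\in[1,b^2]$ and $\lambda=Np_i$. Since $q_i\ge1/n$, we have $\lambda^L\ge(xL)^L/n$.

*Case $Nq_i\le\frac12\log n$.* Here $Y_i=-a_k\,k!\,(x/\lambda)^k$ when $N_i=k$, an event of probability $e^{-\lambda}\lambda^k/k!$. So $\mathbb EY_i=-e^{-\lambda}P_L(x)$, and (6) gives $|\mathbb EY_i|\le\delta$. This bias calculation is the one in Eden et al. (2021).

For the second moment, the inequality $e^{\lambda}\ge\lambda^{L-k}/(L-k)!$ gives
$$\mathbb EY_i^2=\sum_{k=0}^L\frac{e^{-\lambda}k!}{\lambda^k}(a_kx^k)^2\le\frac{L!}{\lambda^L}\sum_{k=0}^L\frac{(a_kx^k)^2}{\binom Lk}.$$
By (5), $|a_k|x^k=\sum_{|T|=k}\prod_{t\in T}x/r_t$, a sum over $\binom Lk$ subsets $T\subseteq[L]$. Apply Cauchy–Schwarz to each such sum. (This is the standard upper bound on the Bombieri norm of a product of linear factors.) We obtain
$$\mathbb EY_i^2\le\frac{L!}{\lambda^L}\prod_{t=1}^L\Big(1+\frac{x^2}{r_t^2}\Big)\le n\,\frac{L!}{L^L}\prod_{t=1}^L\Big(\frac1x+\frac{x}{r_t^2}\Big).$$
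The mirror roots $r=r_t$ and $s=r_{L+1-t}$ satisfy $rs\ge r+s-1=b^2\ge x$. Consequently,
$$\Big(\frac1x+\frac x{r^2}\Big)\Big(\frac1x+\frac x{s^2}\Big)=\frac1{x^2}+\frac1{r^2}+\frac1{s^2}+\frac{x^2}{(rs)^2}\le4.$$
Multiplying over all $t$ and taking a square root bounds the product by $2^L$. Hence $\mathbb EY_i^2\le nu_L\le\delta n$.

*Case $Nq_i>\frac12\log n$.* Here
$$\mathbb EY_i=\mathbb EY_i^2=e^{-\lambda}\le L!/\lambda^L\le nu_L\le\delta^3n,$$
which gives the second bound in (3). Moreover, $\lambda\ge Nq_i$ implies $e^{-2\lambda}\le1/n$. Multiplying the two inequalities gives $e^{-3\lambda}\le\delta^3$, which is the first bound. ∎
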